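# The size of atomic encodings of subsumption for the hypothesis space bounded by a bottom clause

Claude

*Autonomous unpublished manuscript*

**Abstract** Subsumption relative to a bottom clause with $n$ body literals can be encoded as subsumption between atoms of size $O(n)$. This order takes into account which literal of the bottom clause each literal of a hypothesis came from. We determine the cost of encoding instead one of four orders on the clauses themselves. We consider function-free bottom clauses over a suitable fixed finite set of predicate symbols, in which each literal has at most $a$ arguments holding a variable that occurs more than once, for a fixed $a\ge2$. In the worst case, the size of atoms necessary and sufficient for an exact encoding is $n^{(c+o(1))n}$. Here $c=a/2$ for sequential subsumption, $c=(a-1)/2$ for weak subsumption, $c=a$ for ordered subsumption and $c=a-1$ for general subsumption. The same bounds hold for the order dimension, and for the number of bits per element in a smallest lattice containing the order. No complexity assumption is used. We also show that the reduced least general generalisation of a set of hypotheses below one bottom clause can be doubly exponential in $n$, and we determine the leading term of the top exponent.

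**Keywords** Bottom clause · Sequential subsumption · Atomic lattice · Order dimension · Least generalisation · Lower bounds

## 1 Introduction

Inductive Logic Programming (ILP) systems such as Progol (Muggleton 1995) form hypotheses by selecting literals from a bottom clause and splitting their variables. Tamaddoni-Nezhad and Muggleton (2009) showed that this space, ordered by subsumption relative to the bottom clause, is isomorphic to a lattice of atoms. The atoms are essentially no larger than the bottom clause, and so subsumption tests and least generalisations are cheap.

The relative order compares two literals only if they were selected from the same place in the bottom clause. It therefore misses some subsumptions between clauses of the space. In Sect. 8 of their paper, Tamaddoni-Nezhad and Muggleton consider other orders, obtained by changing the conditions on the selection function. They note that their encoding does not apply when this function need not be injective. This leaves open whether a different encoding could capture the missing subsumptions, perhaps with a longer bottom clause or with function symbols.

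In this paper we answer this question for the four orders in Table 1. Firstly, we give upper bounds on the size of the atoms. When the selection function is injective, these are about the square root of the worst-case number of inequivalent clauses. Secondly, we construct bottom clauses for which all four upper bounds are attained, up to lower-order terms in the exponent. Thirdly, we apply the construction to least generalisation.

**Table 1** Worst-case bounds for function-free bottom clauses with $n$ body literals and fixed width $a\ge2$ (Definition 2), over a suitable fixed finite set of predicate symbols. Each exponent is exact up to a factor $1+o(1)$. For the relative order, atoms of size $O(n)$ suffice.

| Order | Selection function | Inequivalent clauses | Size of atoms |
|---|---|---|---|
| Sequential | strictly increasing | $n^{an}$ | $n^{an/2}$ |
| Weak | injective | $n^{(a-1)n}$ | $n^{(a-1)n/2}$ |
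| Ordered | non-decreasing | $n^{an}$ | $n^{an}$ |
| General | arbitrary | $n^{(a-1)n}$ | $n^{(a-1)n}$ |

The lower bounds allow the atoms to use any function symbols and the encoding to take any amount of time. They also hold for the number of coordinates in an exact encoding by numerical feature vectors, and for the logarithm of the size of any lattice containing the order. For ordered and general subsumption they show that no encoding has a better exponent than a lookup table with one bit for each hypothesis. Thus the efficiency of the relative order cannot be carried over to any of the four orders by a change of representation.

Section 2 defines the orders and the bounded hypothesis space. Section 3 defines the size of an encoding and gives two general tools for estimating it. The upper bounds are proved in Sect. 4. Section 5 constructs the clauses used for the lower bounds, and Sect. 6 proves the main theorem. Least generalisation is considered in Sect. 7. Section 8 discusses earlier work and Sect. 9 gives our conclusions.

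## 2 Preliminaries

We use the terminology of Nienhuys-Cheng and de Wolf (1997). Unless stated otherwise, a *clause* is an ordered definite clause, that is, a sequence of literals with the head first. As in the flattened setting of Tamaddoni-Nezhad and Muggleton (2009), all its arguments are variables. Clauses which differ only by a renaming are identified. Atoms used as encodings may contain arbitrary terms. The logarithm $\log$ is to base 2. Implied constants may depend on the set of predicate symbols and on the width $a$ defined below.

**Definition 1** (Four subsumption orders) Let $C=L_0\vee\dots\vee L_k$ and $D=M_0\vee\dots\vee M_l$ be clauses. A *match* of $C$ into $D$ is a substitution $\theta$ together with a *selection function* $s$ such that $L_i\theta=M_{s(i)}$ for all $i$. We write

- $C\succeq_{\rm seq}D$ if there is a match with $s$ strictly increasing (*sequential subsumption*);
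- $C\succeq_{\rm inj}D$ if there is a match with $s$ injective (*weak subsumption*);
- $C\succeq_{\rm mon}D$ if there is a match with $s$ non-decreasing (*ordered subsumption*);
- $C\succeq_{\rm gen}D$ if there is any match (*general subsumption*, or $\theta$-subsumption).

Matches can be composed, so all four relations are quasi-orders. We use $*$ to stand for any of the four subscripts.

**Definition 2** (Bounded space and width) A *bottom clause* $\bot$ is a clause with no repeated literal. Its hypothesis space is $\mathcal L_\bot=\{C: C\succeq_{\rm seq}\bot\}$. An argument position of $\bot$ is *shared* if the variable in it occurs more than once in $\bot$. The *width* of $\bot$ is the largest number of shared positions in one literal.

The width is at most the largest arity. Clauses in $\mathcal L_\bot$ have no repeated literals, so on $\mathcal L_\bot$ the order $\succeq_{\rm inj}$ is the weak subsumption of Badea and Stanciu (1999). The order $\succeq_{\rm mon}$ is that of Kuwabara et al. (2006).

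**Remark 1** (The relative order) A clause may have several strictly increasing selection functions into $\bot$. We regard an element of the relative order as a clause together with one of them. Then $C$ subsumes $D$ relative to $\bot$ if there is a match of $C$ into $D$ which pairs only literals attached to the same literal of $\bot$. Write $\bot$ as a single atom with one argument for each literal, and let a new variable stand for an absent literal. The relative order then becomes subsumption between generalisations of this atom (Tamaddoni-Nezhad and Muggleton 2009, Theorem 9).

By composing selection functions, we see that $C\succeq_{\rm seq}D$ holds in $\mathcal L_\bot$ exactly when $C$ subsumes $D$ relative to $\bot$ for some choice of their selection functions. Sequential subsumption is thus the relative order with the selection functions forgotten.

**Example 1** The bottom clause $h(X)\leftarrow p(X,X,T_1),p(X,X,T_2)$ has width 2. Attach $C=h(H)\leftarrow p(H,U,T)$ to its first body literal and $D=h(H)\leftarrow p(H,H,T)$ to its second. Then $C\succeq_*D$ in all four orders, but $C$ and $D$ are incomparable relative to $\bot$.

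**Remark 2** (Atoms) The *size* of an atom is its number of symbol occurrences, not counting punctuation. We use two facts from Reynolds (1970). Every finite non-empty set of atoms with the same predicate symbol has a least general generalisation (lgg). Moreover, let $\nu(A)$ be the size of $A$ minus its number of distinct variables. If $A$ properly subsumes $B$, then $1\le\nu(A)<\nu(B)$.

## 3 Encodings of a quasi-ordered set

In this section we define three measures of the size of an encoding. We then give one lower bound and one upper bound which apply to all three.

**Definition 3** (Size of an encoding) Let $P$ be a finite quasi-ordered set. An *embedding* of $P$ is a map $f$ such that $C\succeq D$ if and only if $f(C)\succeq f(D)$.

- $\operatorname{at}(P)$ is the least $k$ such that $P$ embeds into the atoms of size at most $k$, ordered by subsumption.
- $\dim(P)$ is the least $k$ such that $P$ embeds into $\mathbb R^k$, ordered coordinatewise.
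- $\operatorname{lat}(P)$ is the logarithm of the least number of elements of a lattice into which $P$ embeds.

**Definition 4** (Standard example) A *standard example of size $d$* in $P$ consists of elements $A_1,\dots,A_d,B_1,\dots,B_d$ such that $A_x\succeq B_y$ if and only if $x\ne y$.

The bound on the dimension in the following lemma goes back to Dushnik and Miller (1941).

**Lemma 1** *If $P$ contains a standard example of size $d\ge2$, then $\operatorname{at}(P)$, $\dim(P)$ and $\operatorname{lat}(P)$ are all at least $d-1$.*

*Proof* Let $f$ be an embedding into $\mathbb R^k$. For each $x$ there is a coordinate $i$ with $f_i(A_x)<f_i(B_x)$. If the same coordinate served two indices $x\ne y$, we would have
$$f_i(A_x)<f_i(B_x)\le f_i(A_y)<f_i(B_y)\le f_i(A_x).$$
Hence $k\ge d$.

Let $f$ be an embedding into a lattice. For a non-empty set $I$ of indices, let $G_I$ be the least upper bound of the $f(B_y)$ with $y\in I$. If $x\notin I$ then $f(A_x)\succeq G_I$, and so $G_I\not\succeq f(B_x)$. Thus
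$$G_I\succeq f(B_x)\quad\text{if and only if}\quad x\in I. \tag{1}$$
The lattice therefore has at least $2^d-1$ elements.

Finally, let $f$ be an embedding into atoms. The atoms $f(B_1),\dots,f(B_{d-1})$ are instances of $f(A_d)$, so the lgg $G_I$ exists for $I=\{1,\dots,t\}$ and $1\le t\le d-1$. Property (1) holds by the same argument. These $d-1$ atoms therefore form a chain of proper generalisations starting at $f(B_1)$. By Remark 2, $f(B_1)$ has size at least $d-1$. □

The next lemma combines a threshold with a random selection of the kind used for orders of bounded degree by Füredi and Kahn (1986).

**Lemma 2** *Suppose that $P$ has $M\ge2$ equivalence classes, and $E$ pairs of classes $(C,D)$ with $C\succeq D$, including those with $C=D$. Then $\operatorname{at}(P)$, $\dim(P)$ and $\operatorname{lat}(P)$ are all $O(\min\{M,\sqrt E\log M\})$.*

*Proof* Identify equivalent elements. Call $F\subseteq P$ *closed* if it contains all generalisations of its members. Say that $F$ *separates* a pair $(C,D)$ if $D\in F$ and $C\notin F$.

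Suppose that $k$ closed sets together separate all pairs with $C\not\succeq D$. Their characteristic functions embed $P$ into $\{0,1\}^k$, so $\dim(P)\le k$ and $\operatorname{lat}(P)\le k$. Replacing each 1 by a distinct variable and each 0 by a fixed constant gives an embedding into atoms with $k$ arguments. Hence $\operatorname{at}(P)\le k+1$.

The set $\Gamma(D)=\{C:C\succeq D\}$ is closed and separates all pairs $(C,D)$ with $C\not\succeq D$. Thus $M$ sets suffice.

For the other bound let $t=\lceil\sqrt E\rceil$. At most $t$ elements $D$ have $|\Gamma(D)|>t$, and for these we use $\Gamma(D)$. For the remaining elements, choose $R\subseteq P$ by including each element independently with probability $1/(t+1)$. The set $\{D:\Gamma(D)\cap R=\emptyset\}$ is closed. It separates $(C,D)$ whenever $C\in R$ and $\Gamma(D)\cap R=\emptyset$. If $C\not\succeq D$ and $|\Gamma(D)|\le t$, this has probability at least
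$$\frac1{t+1}\Bigl(1-\frac1{t+1}\Bigr)^t\ge\frac1{e(t+1)}.$$
After $\lceil 2e(t+1)\ln M\rceil$ independent choices, such a pair remains unseparated with probability at most $M^{-2}$. There are fewer than $M^2$ such pairs, so some outcome separates all of them. □

## 4 Upper bounds for the four subsumption orders

In this section we count comparable pairs of clauses. When the selection function is injective, a clause and one of its specialisations can be described together at little more than the worst-case cost of describing one clause. This is the source of the square roots in Table 1.

We write $M_*$ and $E_*$ for the quantities of Lemma 2 in $\langle\mathcal L_\bot,\succeq_*\rangle$, and we put
$$c_{\rm seq}=\frac a2,\qquad c_{\rm inj}=\frac{a-1}2,\qquad c_{\rm mon}=a,\qquad c_{\rm gen}=a-1 .$$

**Lemma 3** *Fix $a\ge2$ and a finite set of predicate symbols. If $\bot$ has $n$ body literals and width at most $a$, then*
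$$E_{\rm seq}\le 2^{O(n)}n^{an}\qquad\text{and}\qquad E_{\rm inj}\le 2^{O(n)}n^{(a-1)n}.$$

*Proof* The *type* of a literal of $\bot$ is its predicate symbol together with its set of shared positions. The number of types is at most a constant $\tau$. Let $N=a(n+1)$.

Let $C,D\in\mathcal L_\bot$, and let $(\theta,s)$ be a match of $C$ into $D$ with $s$ injective. Fix a strictly increasing match of $D$ into $\bot$. Through these matches, each literal of $C$ and $D$ inherits a type and hence a set of shared positions. Both selection functions are injective, so a variable in a position which is not shared occurs only once in its clause.

Form a clause $C^+$ of the same length as $D$ as follows. Put the $i$-th literal of $C$ in place $s(i)$ and mark it. In each other place put the corresponding literal of $D$, with all arguments replaced by distinct new variables. Then $\theta$ extends to a substitution $\theta^+$ with $C^+\theta^+=D$.

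At most $N$ variables occur in shared positions of $C^+$. Number them $1,2,\dots$ so that variables with the same image under $\theta^+$ receive consecutive numbers. Record

1. the set of numbers at which a new image begins, and
2. for each literal of $C^+$, its type, whether it is marked, and the numbers in its shared positions.

There are at most $2^N$ possibilities for item 1, and at most $\kappa=2\tau N^a$ for each entry of item 2. The record determines both $D$ and the marked subclause of $C^+$ up to renaming.

If $s$ is strictly increasing, the marked subclause is $C$. Hence $E_{\rm seq}\le2^N(\kappa+1)^{n+1}$, which gives the first bound.

In general the marked subclause is $C$ with its body permuted. Permuting a body does not change the class of a clause under $\succeq_{\rm inj}$. It is therefore enough to keep item 1, the entry for the head, and the multiset of entries for the body. Hence
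$$E_{\rm inj}\le2^N\kappa\binom{\kappa+n}{n}\le2^N\kappa\,\bigl(e(\kappa/n+1)\bigr)^n,$$
which gives the second bound. □

**Theorem 1** *Under the assumptions of Lemma 3, each of $\operatorname{at}$, $\dim$ and $\operatorname{lat}$ is at most $2^{O(n)}n^{c_*n}$ on $\langle\mathcal L_\bot,\succeq_*\rangle$.*

*Proof* Enlarging a quasi-order can only merge classes. Thus
$$M_{\rm mon}\le M_{\rm seq}\le E_{\rm seq}\qquad\text{and}\qquad M_{\rm gen}\le M_{\rm inj}\le E_{\rm inj}. \tag{2}$$
Apply Lemmas 2 and 3, using the bound $O(M)$ for ordered and general subsumption and the bound $O(\sqrt E\log M)$ for sequential and weak subsumption. □

## 5 Clauses which compare two tables

By Lemma 1, we need large families of clauses in which $A_x$ subsumes $B_y$ exactly when $x\ne y$. The following elementary construction shows the idea.

**Example 2** For $x\in\{0,1\}^k$ let
$$A_x=h(Z_0)\leftarrow e_{x_1}(Z_0,Z_1),\dots,e_{x_k}(Z_{k-1},Z_k),\mathit{acc}(Z_k).$$
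Let $B_y$ have head $h(Y_0)$. Its body contains, for $i=1,\dots,k$ in turn, the literals
$$e_{y_i}(Y_{i-1},Y_i),\ e_{1-y_i}(Y_{i-1},W),\ e_0(W,W),\ e_1(W,W),$$
and it ends with $\mathit{acc}(W)$. A match of $A_x$ into $B_y$ must follow the variables $Y_i$ until $x$ and $y$ differ, and it then stays at $W$. Hence, in all four orders, $A_x\succeq_*B_y$ if and only if $x\neq y$.

This example stores a quarter of a bit per literal. To meet Theorem 1, an argument must store about $\log n$ bits, and the machinery for comparison must occupy only $o(n)$ literals.

We achieve this as follows. The clauses $A_x$ and $B_y$ each store a table, with one literal for each entry. A match has to choose one entry of $y$. A small decoder then marks the variables of $A_x$ named by this entry. The match can be completed only if the corresponding entry of $x$ is different.

### 5.1 Tables

Fix $a\ge2$. The parameters are positive integers $\ell$ and $g$ and a power of two $L$. We put
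$$v=2^\ell,\qquad m=vg,\qquad b=v/L^2,\qquad q=\lfloor b/g\rfloor,$$
and assume that $b\ge g$. Let $V=\{0,1\}^\ell$, in lexicographic order. Divide $V$ into $L$ *regions* of $v/L$ consecutive strings, and divide each region into $L$ *segments* of $b$ consecutive strings. In each segment fix $g$ disjoint *parts* of $q$ strings.

**Definition 5** (Table) A *table* is a function $x:V\times\{1,\dots,g\}\to V^a$, written $x(u,j)=(x_1(u,j),\dots,x_a(u,j))$, such that

- every $x_i(u,j)$ lies in the segment containing $u$, and
- $x_a(u,j)$ lies in the $j$-th part of that segment.

A table is *plain* if $x_1(u,j)=u$ for all $u$ and $j$. Let $\mathcal T_*$ be the set of all tables if $*\in\{\rm seq,mon\}$, and the set of plain tables if $*\in\{\rm inj,gen\}$.

Each free coordinate has at least $q$ possible values. There are therefore at least $q^{am}$ tables and at least $q^{(a-1)m}$ plain tables.

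**Lemma 4** *Let $x$ and $y$ be tables with $x(u,j)\ne y(u,j)$. Then $x(u,j')\ne y(u,j)$ for every $j'$. If both tables are plain, then $x(u',j')\ne y(u,j)$ for every $u'$ and $j'$.*

*Proof* If $j'\ne j$, the last coordinates of $x(u,j')$ and $y(u,j)$ lie in different parts. If the tables are plain and $u'\ne u$, the first coordinates of $x(u',j')$ and $y(u,j)$ differ. □

### 5.2 The clauses

We use a unary head predicate $h$ and six body predicates. These are $r$ of arity $a$, the binary predicates $\mathit{val},e_0,e_1,\mathit{open}$, and the unary predicate $\mathit{close}$. For a list $F$ of literals, $F^k$ denotes $k$ consecutive copies of $F$ with the same variables. The empty string is $\lambda$. Repeated literals are allowed in this section, and will be made distinct in Sect. 6.

**Definition 6** (The clause $A_x$) The variables are $H$, $S$, the $S_u$ for $u\in V$, and the $Z^i_w$ for $0\le i\le a$ and binary strings $w$ of length at most $\ell$. Write $U_i$ for $Z^i_\lambda$. The head is $h(H)$. The body consists of the following three lists, in this order.

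1. $\mathit{Dec}$ lists, in a fixed order, the literals $\mathit{val}(H,U_i)$ and $e_\beta(Z^i_w,Z^i_{w\beta})$ for $0\le i\le a$, $|w|<\ell$ and $\beta\in\{0,1\}$.
2. $\mathit{Ask}$ is the list $\mathit{open}(U_0,S),\ r(U_1,\dots,U_a),\ \mathit{close}(S)$.
3. For each $u\in V$ in turn, *block $u$* consists of $\mathit{open}(Z^0_u,S_u)$, then the literals
$$r\bigl(Z^1_{x_1(u,j)},\dots,Z^a_{x_a(u,j)}\bigr)\qquad(j=1,\dots,g),$$
and then $\mathit{close}(S_u)$.

**Definition 7** (The clause $B^*_y$) The variables are $H$, $R_1,\dots,R_L$, a variable written $\mathbf 0$, and the $Y_w$ for binary strings $w$ of length at most $\ell$. Write $\mathbf 1$ for $Y_\lambda$. The head is $h(H)$. The body consists of the following three lists, in this order.

1. Let $\Delta$ list the literals $\mathit{val}(H,Y_u)$ for $u\in V$, and the literals
$$e_\beta(Y_{\beta w},Y_w),\quad e_{1-\beta}(Y_{\beta w},\mathbf 0)\qquad(|w|<\ell,\ \beta\in\{0,1\}).$$
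Let $\Pi=(e_0(\mathbf 0,\mathbf 0),e_1(\mathbf 0,\mathbf 0))^{|\mathit{Dec}|}$ and $t=(a+1)(2\ell+1)$. The first list is
$$\mathit{Run}=(\Pi,\Delta)^t,\ \Pi.$$

2. $\mathit{Store}_y$ contains, for each $u\in V$ in turn, $\mathit{open}(Y_u,Y_u)$, then the literals
$$r\bigl(Y_{y_1(u,j)},\dots,Y_{y_a(u,j)}\bigr)\qquad(j=1,\dots,g),$$
and then $\mathit{close}(Y_u)$.

3. Let $\Sigma^-$ list all $r$-literals with arguments in $\{\mathbf 0,\mathbf 1\}$, except $r(\mathbf 1,\dots,\mathbf 1)$. If $*\in\{\rm seq,mon\}$, let $\Sigma$ be $\Sigma^-$ followed by $r(\mathbf 1,\dots,\mathbf 1)$; otherwise let $\Sigma=\Sigma^-$. If $*\in\{\rm seq,inj\}$, let $\gamma=g$; otherwise let $\gamma=1$. For $1\le k\le L$ put
$$\begin{aligned}
J&=\mathit{open}(\mathbf 0,\mathbf 0),\ r(\mathbf 0,\dots,\mathbf 0)^\gamma,\ \mathit{close}(\mathbf 0),\\
F&=\mathit{open}(\mathbf 0,\mathbf 0),\ \Sigma^g,\ \mathit{close}(\mathbf 0),\\
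F_k&=\mathit{open}(\mathbf 1,R_k),\ (\Sigma^-)^g,\ \mathit{close}(R_k),\\
G_k&=F^b,\ F_k,\ F^b.
\end{aligned}$$
The third list is
$$\mathit{Check}=J^{v/L},\ G_1,\ J^{v/L},\ G_2,\ \dots,\ J^{v/L},\ G_L,\ J^{v/L}.$$

Most blocks of $A_x$ will be matched into copies of the short list $J$. The longer lists $F$ and $F_k$ are needed only for the blocks of one segment, and they take up a small fraction of the clause.

### 5.3 Matches between the clauses

For $u_0,\dots,u_a\in V$, the *decoding substitution* for $(u_0,\dots,u_a)$ fixes $H$ and is given on the other variables of $\mathit{Dec}$ by
$$Z^i_w\ \mapsto\ \begin{cases}Y_{w'}&\text{if }u_i=ww',\\ \mathbf 0&\text{if $w$ is not a prefix of }u_i.\end{cases}$$
For $u\in V$, it sends $Z^i_u$ to $\mathbf 1$ if $u=u_i$ and to $\mathbf 0$ otherwise. Consequently,
$$\text{the $j$-th $r$-literal of block $u$ becomes } r(\mathbf 1,\dots,\mathbf 1)\iff x(u,j)=(u_1,\dots,u_a). \tag{3}$$

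**Lemma 5** *If $\theta$ is a decoding substitution, then $\mathit{Dec}\,\theta$ is a subsequence of $\mathit{Run}$. Conversely, every match of $A_x$ into $B^*_y$ agrees with a decoding substitution on the variables of $\mathit{Dec}$.*

*Proof* Let $\theta$ be the decoding substitution for $(u_0,\dots,u_a)$. It sends the $\mathit{val}$-literals to members of $\Delta$. It does the same for the literals $e_\beta(Z^i_w,Z^i_{w\beta})$ in which $w$ is a prefix of $u_i$. There are exactly $t$ literals of these two kinds, and we match them into the $t$ successive copies of $\Delta$. Every other literal becomes $e_0(\mathbf 0,\mathbf 0)$ or $e_1(\mathbf 0,\mathbf 0)$. Each stretch of such literals fits into the corresponding copy of $\Pi$.

Conversely, a match fixes $H$, and the $\mathit{val}$-literals force it to send each $U_i$ to $Y_{u_i}$ for some $u_i\in V$. In $B^*_y$, the first argument of an $e_\beta$-literal determines the second. Induction on $|w|$ now gives the stated image of $Z^i_w$. □

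**Lemma 6** *If $x,y\in\mathcal T_*$ and $x\ne y$, then $A_x\succeq_*B^*_y$.*

*Proof* Choose $u_0$ and $j$ with $x(u_0,j)\ne y(u_0,j)$, and let $(u_1,\dots,u_a)=y(u_0,j)$. The strings $u_0,\dots,u_a$ lie in one segment $\sigma$. Suppose that $\sigma$ lies in the $k$-th region. Extend the decoding substitution for $(u_0,\dots,u_a)$ by
$$S\mapsto Y_{u_0},\qquad S_{u_0}\mapsto R_k,\qquad S_u\mapsto\mathbf 0\quad(u\ne u_0).$$
By Lemma 5, $\mathit{Dec}$ becomes a subsequence of $\mathit{Run}$. By the choice of $u_1,\dots,u_a$, the list $\mathit{Ask}$ becomes a subsequence of $\mathit{Store}_y$. It remains to match the blocks into $\mathit{Check}$. There are three cases.

(a) If $u\notin\sigma$, all coordinates of the entries $x(u,j')$ lie outside $\sigma$. Every variable of block $u$ is therefore sent to $\mathbf 0$. The block matches into $J$, by a strictly increasing selection function if $\gamma=g$ and by a non-decreasing one if $\gamma=1$.

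(b) If $u\in\sigma$ and $u\ne u_0$, block $u$ becomes a subsequence of $F$, with one $r$-literal in each copy of $\Sigma$. When $\Sigma=\Sigma^-$ the tables are plain, and Lemma 4 and (3) show that $r(\mathbf 1,\dots,\mathbf 1)$ is not needed.

(c) By Lemma 4 and (3), no literal of block $u_0$ becomes $r(\mathbf 1,\dots,\mathbf 1)$. This block therefore becomes a subsequence of $F_k$.

The segment $\sigma$ has fewer than $b$ blocks on each side of block $u_0$. Hence its blocks together become a subsequence of $G_k$. Fewer than $kv/L$ blocks precede $\sigma$, and $kv/L$ copies of $J$ precede $G_k$. Fewer than $(L-k+1)v/L$ blocks follow $\sigma$, and $(L-k+1)v/L$ copies of $J$ follow $G_k$. We can therefore give each block outside $\sigma$ its own copy of $J$, preserving the order.

The resulting selection function is strictly increasing if $*\in\{\rm seq,inj\}$, and non-decreasing otherwise. □

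**Lemma 7** *If $x\in\mathcal T_*$, then $A_x\not\succeq_*B^*_x$.*

*Proof* Suppose that there is a match of the required kind. By Lemma 5 it extends the decoding substitution for some $(u_0,\dots,u_a)$. The $r$-literal of $\mathit{Ask}$ becomes $r(Y_{u_1},\dots,Y_{u_a})$, which can occur only in $\mathit{Store}_x$. Thus $(u_1,\dots,u_a)$ is an entry of $x$. By (3), some literal of $A_x$ becomes $r(\mathbf 1,\dots,\mathbf 1)$. If $*\in\{\rm inj,gen\}$, this literal does not occur in $B^*_x$, which is a contradiction.

Now let $*\in\{\rm seq,mon\}$, so that the selection function is non-decreasing. The only $\mathit{open}$-literal of $B^*_x$ with first argument $Y_{u_0}$ is $\mathit{open}(Y_{u_0},Y_{u_0})$. Hence $S$ is sent to $Y_{u_0}$. This literal and $\mathit{close}(Y_{u_0})$ each occur once in $B_x^*$, and the $r$-literal of $\mathit{Ask}$ must be matched between them. Therefore $(u_1,\dots,u_a)=x(u_0,j)$ for some $j$. By (3), a literal of block $u_0$ becomes $r(\mathbf 1,\dots,\mathbf 1)$.

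The variable $Z^0_{u_0}$ is sent to $\mathbf 1$. The first and last literals of block $u_0$ must therefore become $\mathit{open}(\mathbf 1,R_k)$ and $\mathit{close}(R_k)$ for some $k$. Each of these occurs once, so the whole block is matched inside $F_k$. But $F_k$ does not contain $r(\mathbf 1,\dots,\mathbf 1)$, which is again a contradiction. □

**Lemma 8** *The sequences of predicate symbols of $A_x$ and $B^*_y$ do not depend on $x$ and $y$. Each of these clauses has at most $m+v\gamma+O(m/L)$ literals with predicate $r$, and $O(v\ell)$ other literals.*

*Proof* The tables affect only the arguments. The clause $A_x$ has $m+1$ literals with predicate $r$. Since $|\mathit{Dec}|=(a+1)(2v-1)$, it has $O(v)$ other literals.

In $B_y^*$, the list $\mathit{Store}_y$ contains $m$ literals with predicate $r$. The copies of $J$ contain $(L+1)(v/L)\gamma\le v\gamma+m/L$ of them. The lists $G_k$ contain at most $L(2b+1)2^ag=O(m/L)$ of them. There are $O(v)$ literals with predicate $\mathit{open}$ or $\mathit{close}$. Finally, $\Pi$ and $\Delta$ have length $O(v)$, so $\mathit{Run}$ has length $O(v\ell)$. □

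## 6 The size of encodings of the bounded hypothesis space

In this section we place the clauses for all four orders below a single bottom clause. Almost all their literals have predicate $r$, so this bottom clause need be only slightly longer than the longest of them.

**Theorem 2** *For every $a\ge2$ there is a finite set of predicate symbols, of arity at most $a+1$, with the following property. For every sufficiently large $n$ there is a bottom clause $\bot_n$ over these symbols, with $n$ body literals and width $a$, such that each of the four orders $\langle\mathcal L_{\bot_n},\succeq_*\rangle$ contains a standard example of size $d_*$, where*
$$\log d_*\ \ge\ c_*\,n\log n-O(n\log\log n).$$

*Proof* Choose powers of two $v$ and $L$ with
$$\frac n{2\log^2n}<v\le\frac n{\log^2n},\qquad \log n\le L<2\log n.$$
Let $n'=n-Kn/\log n$, where $K$ is a constant chosen below. Take $g=\lfloor n'/(2v)\rfloor$ if $*\in\{\rm seq,inj\}$, and $g=\lfloor n'/v\rfloor$ otherwise. For large $n$ we have $g=\Theta(\log^2n)$ and $b=\Theta(n/\log^4n)$. Hence $b\ge g$ and $q=\Theta(n/\log^6n)$.

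The bodies of the clauses $A_x$ and $B_y^*$ for the four orders give at most eight sequences of predicate symbols. By Lemma 8, each has at most $n'+O(n/\log n)$ occurrences of $r$ and $O(n/\log n)$ other symbols. The implied constants do not depend on $K$.

We form a common supersequence. Start with as many copies of $r$ as occur in any one of the sequences. For each sequence in turn and each $i\ge0$, take the other symbols which are preceded in it by exactly $i$ occurrences of $r$. Insert them, in order, into the gap after the $i$-th copy of $r$ (at the beginning if $i=0$). The result has length at most $n'+O(n/\log n)$, which is at most $n$ if $K$ is large enough. Pad it with copies of $r$ to obtain a sequence $p_1,\dots,p_n$.

Now give every body predicate one extra, last argument, and let
$$\bot_n=h(X)\leftarrow p_1(X,\dots,X,T_1),\ \dots,\ p_n(X,\dots,X,T_n).$$
Its literals are distinct and its width is $a$. In each body literal of $A_x$ and $B^*_y$, fill the extra argument with a distinct new variable. Each resulting clause belongs to $\mathcal L_{\bot_n}$. To see this, embed its sequence of predicate symbols into $p_1,\dots,p_n$, send every old variable to $X$, and send each new variable to the appropriate $T_i$.

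Every new variable occurs only once. A match between the old clauses therefore extends to a match between the new clauses with the same selection function. Conversely, a match between the new clauses restricts to one between the old clauses. By Lemmas 6 and 7, the new clauses form a standard example of size $d_*=|\mathcal T_*|$.

Finally, $\log q=\log n-O(\log\log n)$. We have $m=n/2-O(n/\log n)$ if $*\in\{\rm seq,inj\}$, and $m=n-O(n/\log n)$ otherwise. Also $d_*\ge q^{am}$ if $*\in\{\rm seq,mon\}$, and $d_*\ge q^{(a-1)m}$ otherwise. These estimates give the four stated bounds. □

The clause $\bot_n$ is obtained from the example $h(c)$ and the background facts $p_i(c,\dots,c,t_i)$ by the usual replacement of constants with variables. We can now prove the main result.

**Theorem 3** *Fix $a\ge2$ and a finite set of predicate symbols containing those of Theorem 2. Let $\mu$ be any of $\operatorname{at}$, $\dim$ and $\operatorname{lat}$. For each of the four orders,*
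$$\max_\bot\ \log\mu\langle\mathcal L_\bot,\succeq_*\rangle=c_*\,n\log n\pm O(n\log\log n),$$
*where $\bot$ ranges over the bottom clauses over these symbols with $n$ body literals and width at most $a$. The same estimate holds for the particular clause $\bot_n$. For this clause, $\mu=M_*^{1/2+o(1)}$ under sequential and weak subsumption, and $\mu=M_*^{1+o(1)}$ under ordered and general subsumption.*

*Proof* The upper bound is Theorem 1. The lower bound for $\bot_n$ follows from Theorem 2 and Lemma 1.

The elements $A_x$ of a standard example are pairwise inequivalent. Thus for $\bot_n$ we have $M_{\rm mon}\ge d_{\rm mon}$ and $M_{\rm gen}\ge d_{\rm gen}$. By (2) and Lemma 3, both $M_{\rm seq}$ and $M_{\rm mon}$ are $n^{(a+o(1))n}$, and both $M_{\rm inj}$ and $M_{\rm gen}$ are $n^{(a-1+o(1))n}$. The last assertion follows. □

Theorem 3 also covers attempts to recover the missing subsumptions by changing the bottom clause. Suppose that $\langle\mathcal L_{\bot_n},\succeq_*\rangle$ is embedded into the relative order of some other bottom clause $\bot'$. By Remark 1 this gives an embedding into atoms, so $\bot'$ must have size at least $n^{(c_*-o(1))n}$.

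**Remark 3** The same estimates hold for the set of all clauses with at most $n$ body literals over the seven predicates of Sect. 5.2, with repeated literals allowed and no bottom clause. The lower bounds use the clauses before the extra argument is added. The proof of Lemma 3 applies with every position treated as shared. In this form, $a$ is simply the largest arity.

## 7 Consequences for least generalisation

In the relative order, a learner which maintains the least generalisation of its positive examples changes its hypothesis only $O(n)$ times, by Remarks 1 and 2. The following proposition shows that this fails in every lattice which contains one of the four orders. It is immediate from Theorem 2 and property (1).

**Proposition 1** *For each of the four orders, $\mathcal L_{\bot_n}$ contains $d_*$ clauses with the following property. In any lattice into which $\langle\mathcal L_{\bot_n},\succeq_*\rangle$ is embedded, the least upper bound of a non-empty subset of these clauses lies above none of the others.*

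Take these clauses as equally likely positive examples of the target $h(H)\leftarrow$. A learner which returns the least upper bound of its examples covers, among these clauses, only those it has seen. It needs at least $(1-\varepsilon)d_*$ examples to reach error $\varepsilon$. For general subsumption this applies to the lgg of Plotkin (1970), and the number of examples is then $M_{\rm gen}^{1-o(1)}$ for any fixed $\varepsilon<1$.

We next consider the length of the lgg. In the relative order, the least generalisation of any non-empty set of hypotheses has at most $n$ body literals.

**Theorem 4** *Fix $a\ge2$ and a suitable finite set of predicate symbols. For every sufficiently large $n$ there are a bottom clause $\bot$, with $n$ body literals and width $a$, and $d$ clauses in $\mathcal L_\bot$, where*
$$\log d\ge(a-1)n\log n-O(n\log\log n),$$
*such that every lgg under general subsumption of any $k\ge1$ of these clauses has at least $2^k$ variables.*

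*Proof* Use the construction of Theorem 2 for $n-8$ and general subsumption. We omit the extra last arguments from the notation, since each holds a variable which occurs once. Let $W$ be a new variable and $\mathit{ne}$ a new binary predicate. Form $B'_y$ by appending eight literals to $B^{\rm gen}_y$: the literal $p(W,\dots,W)$ for each of the six body predicates $p$, and the literals $\mathit{ne}(H,W)$ and $\mathit{ne}(W,H)$. Append eight corresponding literals to $\bot_{n-8}$ to obtain $\bot$. Then every $B'_y$ is in $\mathcal L_\bot$.

Let $\mathcal Y$ be a set of $k$ plain tables. We define a clause $Q$ with head $h(H)$ and a further variable $H_I$ for each $I\subseteq\mathcal Y$. For each $I$, its body contains

- the literal $\mathit{ne}(H_I,H_{\mathcal Y\setminus I})$, and
- for each $x\in I$, a copy of the body of $A_x$, with $H$ replaced by $H_I$ and all other variables new.

Let $y\in\mathcal Y$. We first show that $Q\succeq_{\rm gen}B'_y$. If $y\in I$, send $H_I$ and all variables of the copies attached to it to $W$. If $y\notin I$, send $H_I$ to $H$ and match the attached copies by Lemma 6. Exactly one of $I$ and $\mathcal Y\setminus I$ contains $y$, so the $\mathit{ne}$-literals are also matched.

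Next we show that every match of $Q$ into $B'_y$ sends $H_I$ to $W$ if $y\in I$, and to $H$ otherwise. The $\mathit{ne}$-literals force one of $H_I$ and $H_{\mathcal Y\setminus I}$ to be sent to $H$ and the other to $W$. It is therefore enough to exclude the case in which $y\in I$ and $H_I$ is sent to $H$.

In this case consider the copy of the body of $A_y$ attached to $H_I$. All its variables are connected to $H_I$ through its literals. In $B'_y$, the variable $W$ meets the old variables only in $\mathit{ne}$-literals. Hence the copy is matched into the body of $B^{\rm gen}_y$. This gives $A_y\succeq_{\rm gen}B^{\rm gen}_y$, contrary to Lemma 7.

Now let $G$ be an lgg of the $B'_y$ with $y\in\mathcal Y$. Regarding clauses as sets, there are substitutions with $Q\theta\subseteq G$ and $G\theta_y\subseteq B'_y$ for each $y$. If $I\ne I'$, choose $y$ in exactly one of them. Then $H_I\theta\theta_y\ne H_{I'}\theta\theta_y$. The $2^k$ terms $H_I\theta$ of $G$ are therefore distinct. Each has a variable as an instance, so each is a variable. □

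**Corollary 1** *For $a$ and the predicate symbols of Theorem 4, let $\Lambda(n)$ be the largest number of body literals in the reduced lgg, under general subsumption, of a non-empty subset of $\mathcal L_\bot$, where $\bot$ has $n$ body literals and width at most $a$. Then*
$$\log\log\Lambda(n)=(a-1)\,n\log n\pm O(n\log\log n).$$

*Proof* Arities are bounded, so Theorem 4 with $k=d$ gives the lower bound. For the upper bound, keep one member of the subset from each equivalence class. Plotkin's lgg of $k$ clauses, each with at most $n$ body literals, has at most $n^k$ body literals. Here $k\le M_{\rm gen}$, and (2) and Lemma 3 complete the proof. □

## 8 Related work and discussion

The closest work is that of Tamaddoni-Nezhad and Muggleton (2009). The bounded space, its atomic encoding and the comparison of orders through their selection functions are taken from that paper. The same authors had earlier encoded the variable bindings of a hypothesis by a binary matrix (Tamaddoni-Nezhad and Muggleton 2000). Neither paper gives a lower bound for other encodings. General and ordered subsumption are NP-complete (for the latter see Kuwabara et al. 2006). This excludes exact atomic encodings computable in polynomial time unless P = NP, but it does not give a lower bound on their size.

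Several earlier results imply weaker bounds for general subsumption. The universality of the homomorphism order (Hedrlín 1969) implies that the dimension is unbounded as clauses grow. Arias and Khardon (2004) constructed subsumption chains whose length is exponential in the size of the clauses. By Remark 2, such chains force exponentially large atoms, although they do not force large dimension. Ten Cate et al. (2023) proved that learners which return most specific fitting concepts are not sample-efficient. Their arguments use exponential families of queries together with small duals, in the spirit of Example 2. Singly exponential lower bounds on the size of fitting conjunctive queries are also known (see ten Cate et al. 2024). We are not aware of earlier bounds which determine any of the exponents in Theorem 3 or Corollary 1. Note that Corollary 1 measures the lgg against the length of the bottom clause, and its lower bound uses a very large set of clauses.

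The tools of Sect. 3 are adapted from the dimension theory of ordered sets (Dushnik and Miller 1941; Füredi and Kahn 1986; Trotter 1992). Lewis and Souza (2021) give a related bound for embedding orders of bounded degree into Boolean lattices. Certifying that two tables differ by guessing a position is the usual nondeterministic protocol for inequality (Kushilevitz and Nisan 1997). What Sect. 5 adds is an implementation by clause subsumption which loses only a lower-order term against Theorem 1, under each of the four conditions on the selection function.

The dimension bounds also apply to feature vector indexing, in which monotone numerical features filter subsumption tests (Schulz 2013). An index of this kind which admits no false candidates on $\mathcal L_{\bot_n}$ needs at least $n^{(c_*-o(1))n}$ features.

Our results concern exact encodings in the worst case. They do not exclude small sound encodings which recognise most of the subsumptions met in a particular search. We have not imposed mode declarations or a bound on variable depth. The construction depends on variable splitting, as any bound of this size must, because without splitting the space has at most $2^n$ clauses. The error term $O(n\log\log n)$ in Theorem 3 may not be optimal.

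## 9 Conclusions

We have determined how far the atomic encoding of subsumption relative to a bottom clause can be extended. For function-free bottom clauses with $n$ body literals and fixed width $a\ge2$, over a suitable fixed set of predicate symbols, the worst-case size of an optimal exact encoding is $n^{(c+o(1))n}$. The constant $c$ is $a/2$, $(a-1)/2$, $a$ or $a-1$ for sequential, weak, ordered or general subsumption respectively. Ignoring the order of the literals replaces $a$ by $a-1$, and requiring an injective selection function halves the exponent. The same exponents govern the dimension and the logarithm of the size of a smallest containing lattice. Under general subsumption, the reduced least generalisation of a set of hypotheses can be doubly exponential in $n$. The linear bounds for the relative order thus depend on keeping, with each hypothesis, the places in the bottom clause from which its literals were selected.

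## References

Arias, M., & Khardon, R. (2004). The subsumption lattice and query learning. In *Proceedings of the 15th international conference on algorithmic learning theory*. Berlin: Springer.

Badea, L., & Stanciu, M. (1999). Refinement operators can be (weakly) perfect. In *Proceedings of the 9th international workshop on inductive logic programming* (pp. 21–32). Berlin: Springer.

Dushnik, B., & Miller, E. W. (1941). Partially ordered sets. *American Journal of Mathematics*, *63*, 600–610.

Füredi, Z., & Kahn, J. (1986). On the dimensions of ordered sets of bounded degree. *Order*, *3*, 15–20.

Hedrlín, Z. (1969). On universal partly ordered sets and classes. *Journal of Algebra*, *11*, 503–509.

Kushilevitz, E., & Nisan, N. (1997). *Communication complexity*. Cambridge: Cambridge University Press.

Kuwabara, M., Ogawa, T., Hirata, K., & Harao, M. (2006). On generalization and subsumption for ordered clauses. In *Proceedings of the JSAI 2005 workshops* (pp. 212–223).

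Lewis, D., & Souza, V. (2021). The order dimension of divisibility. *Journal of Combinatorial Theory, Series A*, *179*. arXiv:2001.08549.

Muggleton, S. (1995). Inverse entailment and Progol. *New Generation Computing*, *13*, 245–286.

Nienhuys-Cheng, S.-H., & de Wolf, R. (1997). *Foundations of inductive logic programming*. Berlin: Springer.

Plotkin, G. D. (1970). A note on inductive generalization. In *Machine intelligence 5* (pp. 153–163). Edinburgh: Edinburgh University Press.

Reynolds, J. C. (1970). Transformational systems and the algebraic structure of atomic formulas. In *Machine intelligence 5* (pp. 135–151). Edinburgh: Edinburgh University Press.

Schulz, S. (2013). Simple and efficient clause subsumption with feature vector indexing. In *Automated reasoning and mathematics* (pp. 45–67). Berlin: Springer.

Tamaddoni-Nezhad, A., & Muggleton, S. (2000). Searching the subsumption lattice by a genetic algorithm. In *Proceedings of the 10th international conference on inductive logic programming* (pp. 243–252). Berlin: Springer.

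Tamaddoni-Nezhad, A., & Muggleton, S. (2009). The lattice structure and refinement operators for the hypothesis space bounded by a bottom clause. *Machine Learning*, *76*, 37–72.

ten Cate, B., Funk, M., Jung, J. C., & Lutz, C. (2023). SAT-based PAC learning of description logic concepts. In *Proceedings of IJCAI 2023*. arXiv:2305.08511.

ten Cate, B., Funk, M., Jung, J. C., & Lutz, C. (2024). On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters*, *183*. arXiv:2208.10255.

Trotter, W. T. (1992). *Combinatorics and partially ordered sets: dimension theory*. Baltimore: Johns Hopkins University Press.
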